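# How many features does it take to explain unfairness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lechner, Ben-David, Agarwal and Ananthakrishnan showed that one feature can make a representation fairer in one context and less fair in another. Unfairness therefore cannot be charged to features one at a time. We ask whether it can be charged to pairs of features, to triples, or to sets of some bounded size.

For arbitrary features it cannot: even sets of $n-1$ of the $n$ features may explain nothing. The answer changes when the features are independent given group and label, or given any latent variable with boundedly many values. Sets of size $O(1/\epsilon^2)$ then explain the equalized odds unfairness of the Bayes classifier up to mean squared error $\epsilon$, and this rate is optimal. The bound does not depend on the number of features, their ranges, the base rates or the error costs.

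The proof rests on a new bound for Boolean functions. Every rule that depends on boundedly many linear forms, through a fixed family definable in an o-minimal structure, has total influence $O(\sqrt n)$.

## 1 Introduction

Policies against discrimination often regulate features. An employer may be allowed to see a test score and forbidden to see a criminal record. Fairness audits follow the same pattern when they divide a measured disparity among the inputs of a model. Both practices presume that the unfairness of a feature set is made up of contributions of its parts.

Lechner et al. [16] showed that this fails when the parts are single features. For an agent who maximizes accuracy, even the sign of a feature's effect depends on the other available features. Their result leaves open how far this dependence reaches. If it comes from interactions among a few features at a time, an auditor can list those interactions. If it involves all features at once, no such list can work.

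### 1.1 What does it mean to *explain* unfairness?

Let $U(S)$ be the unfairness that results when an agent may use the feature set $S$. An *attribution of order $r$* gives a number $\varphi(T)$ to each set $T$ of at most $r$ features, with the aim that
$$U(S)\approx\sum_{T\subseteq S,\ |T|\le r}\varphi(T).$$
Order one is a context-free score for each feature. We measure the error in mean square over a random set $S$. Following [16], we distinguish the *accuracy-driven* agent, who minimizes loss, from the *malicious* agent, who maximizes unfairness.

### 1.2 Our results

1. *Without assumptions, no order below $n$ suffices.* Every rational-valued function from feature sets to $[0,1)$ that vanishes on the empty set is the accuracy-driven unfairness of some task.

2. *Under conditional independence, the required order is $\Theta(1/\epsilon^2)$.* This is our main result. It allows the group to be hidden from the agent. The same argument shows that only $O(1/\epsilon^2)$ features can have an average absolute effect of $\epsilon$ or more.

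3. *Malicious agents are easier to explain than accuracy-driven ones.* For them, order about $\sqrt n$ is necessary and sufficient in general, and order $O(1/\epsilon)$ suffices under conditional independence.

**Paper road map:** Sections 2 and 3 cover related work and definitions. Section 4 gives the negative results, and Section 5 proves the main theorem. Section 6 treats the malicious agent, with the proof in the appendix. Section 7 concludes.

## 2 Related Work

The closest work is [16], whose Theorem 2 exhibits two contexts in which a feature has opposite effects. Begley et al. [1] divide unfairness among features by Shapley values. Tierny et al. [24] derive a first-order additive approximation for linear models with uncorrelated features under demographic parity. We know of no earlier bound on the order of interaction needed to describe the unfairness of optimal classifiers across feature sets. Our error measure is the classical one of Hammer and Holzman [8]. Our negative results parallel those of Cover and Van Campenhout [4], who realized every monotone ordering of feature sets by Bayes error.

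The passage from influence to noise sensitivity is due to Peres [22]. The passage from there to low-degree approximation is due to Klivans et al. [13], and Blais et al. [2] extended both to product distributions. These tools suffice when the features are independent given group and label and the agent always sees the group. Each individual's decision is then a halfspace as a function of $S$.

When the group is hidden, the decision is the sign of a sum of four exponentials of linear forms. Influence bounds are known for intersections of halfspaces [11] and for polynomial threshold functions [10], and a recent preprint gives $8d\sqrt n$ for degree $d$ [20]. They do not cover such sums. Three exponentials already express an intersection of two halfspaces, whose threshold degree can be $\Omega(n)$ [23].

Fox, Kwan and Spink [6] brought o-minimality to the study of random sums. They bound by $n^{-1/2+o(1)}$ the probability of landing exactly in a definable set that contains no segment. Grebennikov and Kwan [7] obtain $O(n^{-1/2})$ in the semialgebraic case. We need to count crossings of a boundary, which may contain lines, by steps of very different lengths. We borrow the device of passing to a subspace from this literature. We combine it with a normalization from robust statistics [12, 17], a decomposition theorem of Kurdyka and Parusiński [15], and Erdős's antichain argument [5].

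## 3 Formal Setup

A *task* is a distribution $P$ on a finite domain, with a group $G\in\{A,D\}$, a label $Y\in\{0,1\}$ and features $f_1,\dots,f_n$. Every finitely supported joint law of these variables arises in this way. We assume that each pair $(g,y)$ has positive probability, write $P_{g,y}$ for the conditional distribution, and put $Q=\frac14\sum_{g,y}P_{g,y}$. We also set $\sigma_A=\sigma_1=1$ and $\sigma_D=\sigma_0=-1$.

### 3.1 Fairness and the agent's objective

The equalized odds unfairness of a classifier $h$ is
$$L^{EO}(h)=\max_{s\in\{\pm1\}^2}\Delta_s(h),\qquad \Delta_s(h)=\frac12\sum_{y\in\{0,1\}}s_y\big(P_{A,y}[h=1]-P_{D,y}[h=1]\big).$$
A false negative costs $\alpha\in(0,1)$ and a false positive costs $1-\alpha$.

For $S\subseteq[n]$, let $\mathcal H_S$ consist of all classifiers that depend only on $f_S=(f_i)_{i\in S}$. As in [16], $U_{adv}(S)$ is the largest unfairness in $\mathcal H_S$, and $U_{acc}(S)$ is the largest unfairness among the loss minimizers in $\mathcal H_S$. All our examples use $\alpha=1/2$.

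**Definition 1 (Types).** A task *has $k$ types* if there is a random variable $\Theta$ with at most $k$ values such that $f_1,\dots,f_n$ and the pair $(G,Y)$ are mutually independent given $\Theta$.

If the features are independent given group and label, the task has four types.

### 3.2 Attributions

A *context distribution* $\mu$ puts each $i$ in $S$ independently, with some probability $p_i\in(0,1)$. It is *uniform* if every $p_i=1/2$.

**Definition 2 (Residual).** For $u:2^{[n]}\to\mathbb R$, the residual of order $r$ is
$$R_r(u)=\min_\varphi\ \mathbb E_{S\sim\mu}\Big(u(S)-\sum_{T\subseteq S,\,|T|\le r}\varphi(T)\Big)^2.$$

Attributions of order $r$ are exactly the multilinear polynomials of degree at most $r$. Hence $R_r(u)=\sum_{|T|>r}\hat u(T)^2$ in the Fourier basis of $\mu$.

Write $\partial_iu(S)=u(S\cup\{i\})-u(S\setminus\{i\})$. Let $S'$ be obtained from $S$ by redrawing each coordinate independently with probability $\delta$. We use two standard identities [19, Chapter 8]:
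$$\mathbb E\big(u(S)-u(S')\big)^2=2\sum_T\big(1-(1-\delta)^{|T|}\big)\hat u(T)^2,\tag{1}$$
$$\sum_ip_i(1-p_i)\,\mathbb E(\partial_iu)^2=\sum_T|T|\,\hat u(T)^2\ \ge\ (r+1)R_r(u).\tag{2}$$

## 4 Can unfairness always be attributed to small sets?

We first show that accuracy-driven unfairness can be prescribed on all feature sets at once.

**Claim 1.** *For every $u:2^{[n]}\to[0,1)\cap\mathbb Q$ with $u(\emptyset)=0$, there is a task with $U_{acc}=u$.*

**Proof:** Choose $q$ so that each $a_T=q(1+u(T))/2$ is an integer. On $\mathbb Z_q$, let
$$\zeta_T(z)=\mathbf 1[z\in\{1,\dots,a_T\}]-a_T/q.$$
This function has mean zero, satisfies $1/q\le|\zeta_T|\le1$, and is positive on a fraction $(1+u(T))/2$ of its domain. With $\lambda=2^nq$, define on $\mathbb Z_q^n$
$$\rho_S(x)=\sum_{\emptyset\ne T\subseteq S}\lambda^{|T|-n-1}\,\zeta_T\Big(\sum_{i\in T}x_i\Big).$$
Then $|\rho_S|<1$. For $S\neq\emptyset$, the term $T=S$ outweighs all the others together, so it determines the sign.

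Let $P(x,g,y)=\frac14q^{-n}\big(1+\sigma_g\sigma_y\rho_{[n]}(x)\big)$ and $f_i=(G,x_i)$. Averaging over the coordinates outside $S$ turns $\rho_{[n]}$ into $\rho_S$. So for $S\ne\emptyset$, the unique loss minimizer $h$ accepts exactly when $\sigma_G\rho_S>0$.

For uniform $x$, the positive and negative parts of $\rho_S$ have the same mean $b$. Therefore
$$P_{A,y}[h=1]=\frac{1+u(S)}2+\sigma_yb,\qquad P_{D,y}[h=1]=\frac{1-u(S)}2+\sigma_yb,$$
and $U_{acc}(S)=u(S)$. For $S=\emptyset$, every classifier is constant and thus fair. $\square$

**Corollary 1.** *For every $n\ge1$ and $\epsilon<1/4$, there is a task with $R_{n-1}(U_{acc})=R_0(U_{acc})>\epsilon$ under uniform contexts.*

**Proof:** Take $u(S)=c\cdot\mathbf 1[|S|\text{ is odd}]$ with a rational $c<1$ close to $1$. All of its variance $c^2/4$ lies in degree $n$. $\square$

Conditional independence does not make exact attribution possible. It does not even allow an error that is small relative to the variance.

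**Claim 2.** *For every $u:2^{[n]}\to[0,1]$ with $u(\emptyset)=0$, there are $c>0$ and a task with $U_{acc}=cu$ whose features are independent given $(G,Y)$.*

**Proof:** Choose reals $\beta_{i,T}$, for $i\in T\subseteq[n]$, subject to $\sum_{i\in T}\beta_{i,T}=1$ for every $T\ne\emptyset$.

Consider a sum $\sum_{i\in S}\beta_{i,T_i}$ with $S\neq\emptyset$ and $i\in T_i$. It is constant on the affine space of admissible $\beta$ only if the pairs $(i,T_i)$ form a union of whole blocks $\{(i,T):i\in T\}$. Its value is then the number of blocks. So for generic $\beta$, it equals $1$ exactly when every $T_i$ equals $S$. Fix such a $\beta$, and choose $\eta>0$ so that all other sums avoid $[1-\eta,1+\eta]$.

Put $q_T=(2c\,u(T)/(1+e))^{1/|T|}$. Given $(G,Y)=(g,y)$, draw independent tests $\tau_1,\dots,\tau_n$. Test $i$ shows each set $T\ni i$ with probability $q_Te^{y\beta_{i,T}}$, and otherwise shows the label $y$. These are valid probabilities for small $c$. Give the label log-odds $-1+\eta$ in group $A$ and $-1-\eta$ in group $D$, and let $f_i=(G,\tau_i)$.

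Fix $S\ne\emptyset$. If a test in $S$ shows the label, the Bayes classifier follows it. Otherwise it compares $\sum_{i\in S}\beta_{i,\tau_i}$ with $1-\eta$ in group $A$ and with $1+\eta$ in group $D$. The two groups are treated differently exactly when all tests in $S$ show $S$. Given $Y=y$, this has probability $q_S^{|S|}e^y$ in either group. Averaging over $y$ gives $cu(S)$. $\square$

## 5 Fairness of a feature set vs. fairness of its small subsets

What remains possible is approximation with a small additive error. We now state the main result.

**Theorem 1.**

1. *For every $k$ there is $C_k$ such that, for every task with $k$ types, every $\alpha$, every context distribution and every $r\geq 0$,*
$$R_r(U_{acc})\le\frac{C_k}{\sqrt{r+1}}.$$
2. *There is $c>0$ such that, for every $r$, some task with binary features that are independent given $(G,Y)$ has $R_r(U_{acc})\ge c/\sqrt{r+1}$ under uniform contexts.*

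For the upper bound, we fix an individual and count how often the decision on that individual changes as $S$ varies. This is a geometric question, which we answer first.

### 5.1 Decisions that depend on a few sums

Fix an o-minimal expansion of the real field [25]. The one we need consists of the sets definable by first-order formulas in $+,\times,<,\exp$ and real constants. It is o-minimal by Wilkie's theorem [26].

A family $\mathcal K=(K_t)_{t\in\mathbb R^a}$ of subsets of $\mathbb R^d$ is *definable* if $\{(t,z):z\in K_t\}$ is. A *$\mathcal K$-rule* is a function
$$\psi(S)=\mathbf 1\Big[v_0+\sum_{i\in S}v_i\in K_t\Big],\qquad S\subseteq[n],$$
for some $t$ and some $v_0,\dots,v_n\in\mathbb R^d$. Its influences are $\mathrm{Inf}_i(\psi)=\mathbb E|\partial_i\psi(S)|$ for uniform $S$. Their sum is the total influence $\mathrm{Inf}(\psi)$.

**Theorem 2.** *For every definable family $\mathcal K$ there is $C$ such that every $\mathcal K$-rule on $n$ coordinates has $\mathrm{Inf}(\psi)\le C\sqrt n$.*

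We use two published facts.

- **(F1)** The boundary of a definable subset of $\mathbb R^\ell$ has dimension less than $\ell$. By $C^1$ cell decomposition, every definable family splits into finitely many definable families whose nonempty members are $C^1$ submanifolds [25, Chapters 3, 4 and 7].
- **(F2)** For all $\ell$ and $a$ there is $M$ with the following property. Every definable family of subsets of $\mathbb R^\ell$ indexed by $\mathbb R^a$ splits into finitely many definable families, in each member of which any two points $z,z'$ are joined by an arc of length at most $M|z-z'|$ [15, Section 1].

Call $\Gamma\subseteq\mathbb R^\ell$ *$\delta$-flat with normal $\nu$* if $|\nu|=1$ and $|\langle z-z',\nu\rangle|\le\delta|z-z'|$ for all $z,z'\in\Gamma$. The first of three lemmas cuts a boundary into boundedly many flat pieces, in any system of coordinates.

**Lemma 1.** *For every $\mathcal K$ and $\delta>0$ there is $N$ such that, for all $1\le\ell\le d$, all $t$ and all affine maps $\Lambda:\mathbb R^\ell\to\mathbb R^d$, the boundary of $\Lambda^{-1}(K_t)$ is a union of at most $N$ sets that are $\delta$-flat.*

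**Proof of Lemma 1:** Fix $\ell$. The boundaries form a definable family indexed by $(t,\Lambda)$. Let $M$ be the constant of (F2) for these dimensions, and fix a finite $(\delta/M)$-net of the unit sphere. By (F1), split the family into finitely many families of $C^1$ submanifolds of dimension less than $\ell$.

Each point of such a manifold has a unit normal. So some $\nu$ in the net satisfies $|\langle\xi,\nu\rangle|\le(\delta/M)|\xi|$ for all tangent vectors $\xi$ at that point. Split each family according to the first such $\nu$, which is a definable condition. Then apply (F2).

Two points $z,z'$ of a resulting piece are joined within it by an arc of length at most $M|z-z'|$. When the arc is parametrized by length, its derivative is tangent to the manifold almost everywhere. Integration gives $|\langle z-z',\nu\rangle|\le\delta|z-z'|$. $\square$

The second lemma chooses coordinates in which many steps are short, while many steps are long and transversal to any given hyperplane. The normalization is the scatter estimator of [12, 17].

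**Lemma 2.** *Suppose every linear hyperplane contains fewer than $n/4$ of the vectors $v_1,\dots,v_n\in\mathbb R^\ell$. Then there is an invertible matrix $W$ such that the vectors $w_i=Wv_i$ satisfy the following.*

*(a) At least $n/4$ of them have $|w_i|\le2$.*

*(b) For every unit vector $\nu$, at least $n/(4\ell)$ of them have $|\langle w_i,\nu\rangle|\ge\max(1,|w_i|)/(2\sqrt\ell)$.*

**Proof of Lemma 2:** For positive definite $V$, let
$$\Phi(V)=\frac1n\sum_i\ln(1+v_i^\top Vv_i)-\frac1{2\ell}\ln\det V.$$
The $\lceil3n/4\rceil$-th largest of the numbers $\langle v_i,\xi\rangle^2$ is a positive continuous function of the unit vector $\xi$. It is therefore at least some $\kappa>0$.

Let $\lambda$ and $\lambda'$ be the largest and smallest eigenvalues of $V$. Taking $\xi$ to be a top eigenvector gives
$$\Phi(V)\ge\frac34\ln(1+\kappa\lambda)-\frac12\ln\lambda+\frac1{2\ell}\ln\frac\lambda{\lambda'}.$$
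Thus the sublevel sets of $\Phi$ are compact, and a minimizer $V$ exists. With $W=V^{1/2}$, the vanishing of the gradient reads
$$\frac1n\sum_i\frac{w_iw_i^\top}{1+|w_i|^2}=\frac{\mathrm{Id}}{2\ell}.$$

Taking traces shows that $|w_i|^2/(1+|w_i|^2)$ has mean $1/2$. At most $5n/8$ of these numbers exceed $4/5$, which gives (a).

The numbers $\langle w_i,\nu\rangle^2/(1+|w_i|^2)$ lie in $[0,1]$ and have mean $1/(2\ell)$. At least $n/(4\ell)$ of them are therefore at least $1/(4\ell)$, which gives (b). $\square$

The third lemma shows that long transversal steps keep a random sum away from a flat set.

**Lemma 3.** *Let $0<\gamma\le1$, and let $\Gamma$ be $(\gamma/2)$-flat with normal $\nu$. Suppose $m\geq1$ of the vectors $w_1,\dots,w_n$ satisfy $|\langle w_i,\nu\rangle|\ge\gamma\max(1,|w_i|)$. For uniform $S$, the probability that $\sum_{i\in S}w_i$ is within distance $2$ of a point of $\Gamma$ is at most $13/(\gamma\sqrt m)$.*

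**Proof of Lemma 3:** Fix the other $n-m$ coordinates. Complementing a coordinate negates its vector and translates the sum. So we may assume $\langle w_i,\nu\rangle>0$ for the $m$ remaining vectors.

Suppose sets $B\subseteq B'$ of these coordinates give sums within distance $2$ of $z,z'\in\Gamma$, respectively. The vector $w=\sum_{i\in B'\setminus B}w_i$ is then within distance $4$ of $z'-z$. Using $\max(1,|w_i|)\ge(1+|w_i|)/2$, we get
$$\frac\gamma2|B'\setminus B|+\frac\gamma2|w|\ \le\ \langle w,\nu\rangle\ \le\ 4+\frac\gamma2(|w|+4).$$
Hence $|B'\setminus B|\le12/\gamma$, and every maximal chain contains at most $13/\gamma$ such sets.

A uniformly random maximal chain contains any given set with probability at least $\binom m{\lfloor m/2\rfloor}^{-1}\ge\sqrt m\,2^{-m}$. So there are at most $13\cdot2^m/(\gamma\sqrt m)$ such sets. $\square$

**Proof of Theorem 2:** Put $\gamma=1/(2\sqrt d)$, take $N$ from Lemma 1 with $\delta=\gamma/2$, and let $C_0=52dN$. We show that
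$$\mathrm{Inf}(\psi)\le8^\ell C_0\sqrt n$$
whenever $v_1,\dots,v_n$ span a space of dimension at most $\ell$. The induction is on $\ell$ and then on $n$. The cases $\ell=0$ and $n=0$ are trivial. We may assume that the span has dimension exactly $\ell$, and we identify it with $\mathbb R^\ell$.

For $J\subseteq[n]$, the sum $\sum_{i\in J}\mathrm{Inf}_i(\psi)$ is the average total influence of the restrictions that fix the coordinates outside $J$. These restrictions are $\mathcal K$-rules with vectors $(v_i)_{i\in J}$. We claim that some $J$ satisfies
$$|J|\ge n/4,\qquad\sum_{i\in J}\mathrm{Inf}_i(\psi)\le8^{\ell-1}C_0\sqrt n.\tag{3}$$

- *Case 1: some linear hyperplane contains at least $n/4$ of the vectors.* Let $J$ index these vectors, and apply the induction hypothesis for $\ell-1$.

- *Case 2: there is no such hyperplane.* Take $W$ from Lemma 2, and let $J=\{i:|w_i|\le2\}$. With $\Lambda(z)=v_0+W^{-1}z$, the rule tests whether $Z=\sum_{i\in S}w_i$ lies in $\Lambda^{-1}(K_t)$. If flipping $i\in J$ changes the answer, the segment between the two sums meets the boundary. So $Z$ is within distance $2$ of a point of one of the $N$ flat pieces. By Lemma 2(b), Lemma 3 applies to each piece with $m\ge\gamma^2n$. Every $i\in J$ therefore has $\mathrm{Inf}_i(\psi)\le13N/(\gamma^2\sqrt n)=C_0/\sqrt n$.

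This proves (3). At most $3n/4$ coordinates lie outside $J$, so the induction on $n$ gives
$$\mathrm{Inf}(\psi)\le\Big(\frac18+\frac{\sqrt3}2\Big)8^\ell C_0\sqrt n\le8^\ell C_0\sqrt n.\qquad\square$$

### 5.2 From individual decisions to unfairness

From now on, $\mathcal K$ is the definable family of the sets $\{z\in\mathbb R^k:\sum_\theta c_\theta e^{z_\theta}>\tau\}$, indexed by $(c,\tau)\in\mathbb R^{k+1}$. Its constant $C$ in Theorem 2 depends only on $k$.

**Lemma 4.** *In a task with $k$ types, each individual $x$ has six $\mathcal K$-rules $\psi_{x,1},\dots,\psi_{x,6}$ such that, for all $S$ and $S'$,*
$$|U_{acc}(S)-U_{acc}(S')|\le2\,\mathbb E_{x\sim Q}\sum_{j=1}^6|\psi_{x,j}(S)-\psi_{x,j}(S')|.$$

**Proof of Lemma 4:** Fix $x$. Let $E_S$ be its cell $\{f_S=f_S(x)\}$, and let $a_{i\theta}=P[f_i=f_i(x)\mid\Theta=\theta]$. By independence,
$$P[E_S,G=g,Y=y]=\sum_\theta P[\Theta=\theta,G=g,Y=y]\prod_{i\in S}a_{i\theta}.$$
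Define
$$b(S)=\alpha P[E_S,Y=1]-(1-\alpha)P[E_S,Y=0],\qquad b_s(S)=\Delta_s(\mathbf 1_{E_S}).$$
The functions $b$, $-b$ and the four $b_s$ all have the form $\sum_\theta c_\theta\prod_{i\in S}a_{i\theta}$. Let the $\psi_{x,j}$ indicate where these six functions are positive.

Each indicator is a $\mathcal K$-rule. To see this, choose $\tau>0$ below every positive value of the function. No value equals $\tau$, so replacing the zeros among the $a_{i\theta}$ by small enough positive numbers changes no comparison with $\tau$. Now take $v_0=0$ and $v_i=(\ln a_{i\theta})_\theta$.

The loss minimizers are the classifiers that accept every cell with $b>0$ and reject every cell with $b<0$. Among them, $\Delta_s$ is maximized by the classifier $h_{S,s}$ that accepts a tied cell exactly when $b_s>0$. Hence $U_{acc}(S)=\max_s\Delta_s(h_{S,s})$, and the six indicators determine every $h_{S,s}(x)$. The lemma follows because $|\Delta_s(h)-\Delta_s(h')|\le2Q[h\ne h']$. $\square$

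**Proof of Theorem 1:**

*Part 1.* We use the random partition argument of [22, 2]. Let $m=r+1$. Draw $S^0,S^1\sim\mu$ independently, and assign each feature independently to a uniformly random block in $[m]$. For $B\subseteq[m]$, let $S_B$ agree with $S^1$ on the blocks in $B$ and with $S^0$ elsewhere.

Given these choices, if $\psi$ is a $\mathcal K$-rule, then $B\mapsto\psi(S_B)$ is a $\mathcal K$-rule on $m$ coordinates. For uniform $B\subseteq[m]$ and $j\in[m]$, the pair $(S_B,S_{B\triangle\{j\}})$ has the law of $(S,S')$ in (1) with $\delta=1/m$. Theorem 2 therefore gives $\Pr[\psi(S)\ne\psi(S')]\le C/\sqrt m$.

For $|T|\ge m$, the coefficient of $\hat u(T)^2$ in (1) is at least $2(1-1/e)>1$. Since $U_{acc}$ takes values in $[0,1]$, Lemma 4 yields
$$R_r(U_{acc})\le\mathbb E\,|U_{acc}(S)-U_{acc}(S')|\le\frac{12C}{\sqrt{r+1}}.$$

*Part 2.* Let $n=2m+1$, and split $[n]$ into $I_0$ of size $m+1$ and $I_1$ of size $m$. Fix $0<q<1/4$ and define the task as follows.

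- Group $D$ has mass $1/3$ with label $0$ and mass $1/6$ with label $1$. All of its features equal $1$.
- Group $A$ has mass $1/2$, and its odds of label $1$ are $\sqrt{1-q}$. Given $(A,y)$, the features in $I_y$ independently equal $1$ with probability $q$, and the other features equal $0$.

Let $S\neq\emptyset$ and $n_y=|S\cap I_y|$. The all-ones cell contains group $D$ and mass at most $q/2$ from group $A$, so it is rejected.

The all-zeros cell contains at least a fraction $1-nq$ of each label class in group $A$. It is never tied, and it is accepted exactly when $(1-q)^{n_1+1/2}>(1-q)^{n_0}$, that is, when $n_0>n_1$. Thus for every $S$, including the empty set,
$$\big|U_{acc}(S)-\mathbf 1[n_0>n_1]\big|\le nq.$$

The indicator is the majority function with the coordinates in $I_1$ complemented. For $n$ large in terms of $r$, its Fourier weight above degree $r$ is at least an absolute constant times $1/\sqrt{r+1}$ [19, Section 5.3]. Since $R_r$ is continuous, a small enough $q$ completes the proof. $\square$

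The example also shows that averaging over contexts is necessary. Approximating majority within $1/3$ on every input requires degree $\Omega(n)$ [21].

### 5.3 How many features can matter?

Reveal the features in a uniformly random order, and let $a_i$ be the expected absolute change in $U_{acc}$ when feature $i$ arrives. This is the Shapley value computed without cancellation between contexts. In the task of Corollary 1, every $a_i$ is close to $1$.

**Corollary 2.** *In a task with $k$ types, $\sum_{i\in J}a_i\le C_k'\sqrt{|J|}$ for every $J\subseteq[n]$, where $C_k'$ depends only on $k$. In particular, at most $(C_k'/\epsilon)^2$ features have $a_i\ge\epsilon$.*

**Proof:** Let $\mu_p$ be the context distribution with all $p_i=p$. Ordering the features by independent uniform arrival times gives $a_i=\int_0^1\mathbb E_{\mu_p}|\partial_iU_{acc}|\,dp$.

Let $\psi$ be a $\mathcal K$-rule. Draw $S^0,S^1\sim\mu_p$ independently, and put $J'=J\cap(S^0\triangle S^1)$. Given $J'$ and $S^0\setminus J'$, the set $S^0\cap J'$ is a uniform subset of $J'$. Also, the event $i\in J'$ is independent of $\partial_i\psi(S^0)$. Theorem 2 gives
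$$2p(1-p)\sum_{i\in J}\mathbb E_{\mu_p}|\partial_i\psi|=\mathbb E\sum_{i\in J'}|\partial_i\psi(S^0)|\le C\,\mathbb E\sqrt{|J'|}\le C\sqrt{2p(1-p)|J|}.$$
Divide by $2p(1-p)$, apply Lemma 4, and use $\int_0^1(p(1-p))^{-1/2}dp=\pi$. For the last statement, take $J=\{i:a_i\ge\epsilon\}$. $\square$

Independence was used only to find the form of the agent's decision. The upper bounds therefore hold for *arbitrary data* whenever each individual's decision is a rule over one fixed definable family, with constants depending on that family.

One example is an agent who fits a model with $k$ types, however badly, and marginalizes out the unavailable features. Another is a network with boundedly many ReLU or sigmoid units whose unavailable inputs are set to constants.

## 6 The dependence of the order on the agent's objective

For a malicious agent, unfairness can only grow as features are added [16]. This alone limits the order, and conditional independence limits it further.

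**Theorem 3.**

1. *For every task and context distribution, $R_r(U_{adv})\le\sqrt n/(4(r+1))$. Conversely, there is $c>0$ such that, for infinitely many $n$, some task has $R_r(U_{adv})\ge c$ for all $r\le c\sqrt n$ under uniform contexts.*
2. *For every task with $k$ types and every context distribution, $R_r(U_{adv})\le2\ln k/(r+1)$.*

Part 1 combines known facts about monotone functions [3, 18] with secret sharing [9]. Part 2 uses the submodularity of information under conditional independence [14]. By Corollary 1 and Theorem 1, neither upper bound holds for the accuracy-driven agent.

## 7 Conclusion

How much context the fairness of a feature requires depends on the structure of the data. For arbitrary features and an accuracy-driven agent, it can require all the other features. With boundedly many latent types, interactions among $\Theta(1/\epsilon^2)$ features are sufficient, and sometimes necessary, for mean squared error $\epsilon$.

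Our argument gives no explicit value for $C_k$, and we do not know how it grows with $k$. We also do not know whether the rate in part 2 of Theorem 3 is optimal. Finally, our accuracy-driven lower bounds use cells whose scores are close to the decision threshold, so a margin condition may permit lower orders.

## References

[1] T. Begley, T. Schwedes, C. Frye, I. Feige. Explainability for fair machine learning. arXiv:2010.07389.

[2] E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

[3] N. Bshouty, C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 1996.

[4] T. Cover, J. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Trans. Syst. Man Cybern.*, 1977.

[5] P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.

[6] J. Fox, M. Kwan, H. Spink. Geometric and o-minimal Littlewood–Offord problems. arXiv:2106.04894.

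[7] A. Grebennikov, M. Kwan. Geometric Littlewood–Offord problems via lattice point counting. arXiv:2505.24699.

[8] P. Hammer, R. Holzman. Approximations of pseudo-Boolean functions; applications to game theory. *Z. Oper. Res.*, 1992.

[9] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. *Globecom*, 1987.

[10] D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.

[11] D. Kane. The average sensitivity of an intersection of half spaces. *STOC*, 2014.

[12] J. Kent, D. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 1991.

[13] A. Klivans, R. O'Donnell, R. Servedio. Learning intersections and thresholds of halfspaces. *JCSS*, 2004.

[14] A. Krause, C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

[15] K. Kurdyka, A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 137–177, 2006.

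[16] T. Lechner, S. Ben-David, S. Agarwal, N. Ananthakrishnan. Impossibility results for fair representations. arXiv:2107.03483.

[17] R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 1976.

[18] E. Mossel, R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures & Algorithms*, 2003.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math, September 2026.

[21] R. Paturi. On the degree of polynomials that approximate symmetric Boolean functions. *STOC*, 1992.

[22] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377.

[23] A. Sherstov. Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, 2013.

[24] B. Tierny, A. Charpentier, F. Hu. Decomposing direct and indirect biases in linear models under demographic parity constraint. arXiv:2511.11294.

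[25] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[26] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

## Appendix

**Proof of Theorem 3:** Write $U=U_{adv}$.

*Part 1.* Since $0\le\partial_iU\le1$, inequality (2) and Cauchy–Schwarz give
$$(r+1)R_r(U)\le\sum_ip_i(1-p_i)\,\mathbb E\,\partial_iU=\mathrm{Cov}\big(U(S),|S|\big)\le\frac{\sqrt n}4.$$

For the converse, Mossel and O'Donnell [18] prove the following, using a construction of Talagrand. There is $c_0>0$ such that, for infinitely many $n$, some increasing $u:2^{[n]}\to\{0,1\}$ has $\Pr[u(S)\ne u(S')]\ge c_0$, for uniform $S$ and $\delta=n^{-1/2}$. By (1),
$$c_0\le\frac{2r}{\sqrt n}+2R_r(u).$$
So $R_r(u)\ge c_0/4$ for $r\le c_0\sqrt n/4$. As $u$ is not constant, $u(\emptyset)=0$.

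To realize $u$, let $G$ and $Y$ be independent and uniform, and encode $G$ as a bit. For each $T$ with $u(T)=1$, use fresh randomness to give the members of $T$ uniform bits whose sum modulo $2$ is $G$. Let $f_i$ list the bits given to $i$.

If $u(S)=1$, then $f_S$ determines $G$, so $U(S)=1$. Otherwise $S$ contains no such $T$. Then $f_S$ is independent of $(G,Y)$, so $U(S)=0$.

*Part 2.* We work under $Q$. It reweights $P$ by a function of $(G,Y)$, so it preserves the conditional independence of Definition 1.

The variable $\xi_s=s_Y\sigma_G$ has mean zero, and $\Delta_s(h)=2\,\mathbb E[\xi_sh]$. Maximizing cell by cell gives
$$U(S)=\max_s\ \mathbb E\,\big|\mathbb E[\xi_s\mid f_S]\big|.$$
Let $\pi_S$ be the posterior distribution of $\Theta$ given $f_S$. Then $\mathbb E[\xi_s\mid f_S]=\sum_\theta\pi_S(\theta)\,\mathbb E[\xi_s\mid\Theta=\theta]$, and $|\xi_s|=1$. By the inequalities of Jensen and Pinsker,
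$$(\partial_iU(S))^2\le\mathbb E\,\|\pi_{S\cup\{i\}}-\pi_{S\setminus\{i\}}\|_1^2\le2\,I(\Theta;f_i\mid f_{S\setminus\{i\}}).$$

For $i\notin B$, independence gives $I(\Theta;f_i\mid f_B)=H(f_i\mid f_B)-H(f_i\mid\Theta)$, which can only decrease as $B$ grows. The chain rule then yields
$$\sum_{i\in S}I(\Theta;f_i\mid f_{S\setminus\{i\}})\le\sum_{i\in S}I(\Theta;f_i\mid f_{S\cap[i-1]})=I(\Theta;f_S)\le\ln k.$$

Finally, $\partial_iU(S)$ is independent of the event $i\in S$. So (2) gives
$$(r+1)R_r(U)\le\sum_ip_i\,\mathbb E_{S\sim\mu}(\partial_iU(S))^2=\mathbb E_{S\sim\mu}\sum_{i\in S}(\partial_iU(S))^2\le2\ln k.\qquad\square$$
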